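# SGD Aligns Its Own Noise: An Analysis of Noise Geometry along Training Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise covariance $\Sigma$ of stochastic gradient descent (SGD) is often replaced by $2\mathcal LG$, where $\mathcal L$ is the loss and $G$ is the Gauss–Newton matrix. For over-parameterized models, this approximation cannot hold at every parameter. We show that SGD itself produces it on average over time. Consider any differentiable model, dataset and batch size, and a stretch of training in which the Jacobian changes little. We prove that the squared residuals along a single trajectory satisfy a balance equation with an explicit symmetric $n\times n$ matrix. At the edge of stability, the Perron vector of this matrix determines the averaged noise. The result equals $2\mathcal LG$ if and only if the per-example gradients, rescaled for the batch size, have equal norms.

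Quantitative versions give alignment in all directions at once. For wide deep networks, the alignment constants do not depend on the data. For isotropic Gaussian regression in dimension $d$, alignment sets in at about $\sqrt d$ samples. We also determine how the loss is distributed over eigen-directions when SGD escapes a minimum near the stability threshold, and find a critical batch size above which it concentrates on the sharpest direction.

## 1 Introduction

Consider a model with residuals $r_i(\theta)=f(x_i;\theta)-y_i$ and loss $\mathcal L=\frac1{2n}\sum_i r_i^2$. Write $f_i=f(x_i;\cdot)$. The noise of SGD and the curvature of the loss are described by
$$
\Sigma(\theta)=\frac1n\sum_{i}r_i^2\,\nabla f_i\nabla f_i^\top,\qquad G(\theta)=\frac1n\sum_i\nabla f_i\nabla f_i^\top .
$$
Many accounts of how SGD selects minima rest on the *decoupling approximation* of Mori et al. [1]:
$$
\Sigma\approx2\mathcal L\,G. \tag{1}
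$$
Andriushchenko et al. [2] conjectured a dynamical version: while the loss stays on a plateau, SGD behaves like gradient descent (GD) with label noise of constant variance.

**Alignment at every parameter.** Wang and Wu [3] proved that the two sides of (1) agree up to constants, in all directions and at all $\theta$, for reparameterized linear models with $n\gtrsim d^2$ Gaussian inputs. They identified the behavior in the regions that SGD visits as the gap between their theory and practice. Their analysis of escape from sharp minima takes alignment as an assumption.

No bound valid at every parameter can close this gap. When the gradients $\nabla f_i$ are linearly independent, the eigenvalues of $\Sigma$ relative to $2\mathcal LG$ are exactly the numbers $r_i^2/2\mathcal L$. Near such an interpolating minimum, they take every value in $[0,n]$.

**Alignment along a trajectory.** A step on example $i$ changes $r_j$ by about $-\eta\langle\nabla f_i,\nabla f_j\rangle r_i$. Thus example $i$ passes variance to example $j$, at a rate that is symmetric in $i$ and $j$. A symmetric exchange tends to equalize the mean squared residuals, and equal squared residuals are exactly what (1) requires. We make this mechanism rigorous without any randomness in the data.

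### 1.1 Our contribution

- We prove a balance equation for the time-averaged squared residuals of nonlinear SGD (Theorem 3.2). It holds with high probability on a single trajectory. From it we obtain the exact noise geometry at the edge of stability, and a necessary and sufficient condition for (1) (Theorem 3.3).

- We prove alignment in all directions simultaneously, with no condition on the sample size (Theorems 4.1 and 4.2). The error in (1) is bounded by the spread of the gradient norms times a mixing time. This decides the conjecture of [2] at the level of the averaged covariance, on long plateaus with a nearly constant Jacobian.

- We apply these results to wide deep networks with arbitrary labels (Theorem 4.3) and to Gaussian regression, where the threshold is $n\approx\sqrt d$ (Theorem 4.4).

- We identify the directions of escape. With batch size one and nearly equal gradient norms, each eigen-direction carries a share of the loss proportional to its curvature (Theorem 5.1). For large batches, the share of the sharpest direction has a phase transition (Theorem 5.2).

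### 1.2 Other related work

**Noise geometry.** Wu, Wang and Su [4] established alignment for linear networks and random feature models. Paquette et al. [5] justified a diffusion with covariance (1) for high-dimensional least squares, under quasi-randomness conditions on the data. Kunstner et al. [6] explained why gradient second moments can differ from curvature, and Zhang, Yang and Tu [7] reported a superlinear relation between the two. Our general results need no distributional or quasi-randomness assumption, and they describe the deviation from (1).

**Stability and escape.** The second-moment recursion of linearized SGD and its stability threshold are well understood [8, 9]. Our $\eta_c$ is that threshold in an $n\times n$ form. Second moments can be dominated by rare trajectories [10], so we work pathwise. Andreyev and Beneventano [11] observed that training settles at a stochastic edge of stability. Wang and Wu [3] found that SGD escapes along flat directions, while Zhu et al. [12] observed loss spikes in the top eigenspace. Theorem 5.2 exhibits both behaviors.

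**Earlier ideas used here.** Balancing the drift of a quadratic observable is the method of fluctuation–dissipation relations [13]. At twice the projection step, linear SGD is a product of reflections [14]. The factor $(2-\eta G)^{-1}$ appears for label noise in [15]. Our mixing argument is Doeblin's, and the transition in Theorem 5.2 has the same form as condensation in the spherical model [16].

## 2 Preliminaries

**Notation.** We write $X[r]=r^\top Xr$, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are entrywise, and $\preceq$ is the semidefinite order. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Problem setup.** The functions $f_i$ are continuously differentiable, the data are arbitrary, and $n\ge2$. With $r_t=r(\theta_t)$, SGD with batch size $B$ is
$$
\theta_{t+1}=\theta_t-\frac{\eta_t}{B}\sum_{b=1}^B r_{t,i_{t,b}}\nabla f_{i_{t,b}}(\theta_t),
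$$
where the indices are independent and uniform. The rate $\eta_t>0$ may depend on the past, but not on the current batch. The gradient noise has covariance $(\Sigma-\nabla\mathcal L\nabla\mathcal L^\top)/B$. As in [3], we study $\Sigma$.

**Assumption 2.1.** There are linearly independent vectors $a_1,\dots,a_n$, a convex set $U$ and $\zeta\in[0,1]$ such that $\|\nabla f_i(\theta)-a_i\|\le\zeta\sqrt\kappa$ for all $i$ and all $\theta\in U$, where $\kappa=\max_i\|a_i\|^2$.

Typically $a_i$ is the gradient at the start of the stretch under study. Different stretches may use different $a_i$. From now on,
$$
K_{ij}=\langle a_i,a_j\rangle,\qquad H=K/n,\qquad G=\frac1n\sum_ia_ia_i^\top .
$$
The matrices $G$ and $H$ share the nonzero eigenvalues $\kappa\ge\lambda_1\ge\dots\ge\lambda_n>0$. Their unit eigenvectors $u_k$ and $v_k$ satisfy $\langle a_i,u_k\rangle=\sqrt{n\lambda_k}\,v_k(i)$.

**Definition 2.2 (Runs and plateaus).** Fix $\Lambda>0$. A *run* is a segment $\theta_0,\dots,\theta_T$ contained in $U$. Its weights, length and averages are
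$$
\mu_t=\frac{\eta_t\kappa}{\max\{\Lambda,\max_{s\le t}\|r_s\|_\infty^2\}},\qquad S=\sum_{t<T}2\mu_t\mathcal L(\theta_t),\qquad \langle X\rangle=\frac1S\sum_{t<T}\mu_tX[r_t].
$$
A run is a *plateau* if $\|r_t\|_\infty^2\le\Lambda$ for all $t\le T$.

On a plateau with a constant rate, these are ordinary time averages. During an escape, the weights compensate for the growth of the loss, and each new record above $\Lambda$ adds at least $\eta_t\kappa/n$ to $S$.

**Averaged noise covariance.** Put $q_j=\langle e_je_j^\top\rangle$, so that $\frac1n\sum_jq_j=1$, and let
$$
\Sigma_q=\frac1n\sum_jq_ja_ja_j^\top .
$$
This matrix represents the true average $\bar\Sigma=S^{-1}\sum_{t<T}\mu_t\Sigma(\theta_t)$. Indeed, Minkowski's inequality gives
$$
\big|\bar\Sigma[v]^{1/2}-\Sigma_q[v]^{1/2}\big|\le\zeta\sqrt\kappa\qquad\text{for every unit vector }v. \tag{2}
$$
The averaged form of (1) is $\Sigma_q\approx G$. Since the $a_j$ are independent, $A_1G\preceq\Sigma_q\preceq A_2G$ holds if and only if $A_1\le q_j\le A_2$ for all $j$.

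## 3 Residual balance

Fix a reference rate $\eta$. Put $\beta=\eta(1-1/B)$ and suppose $\beta\lambda_1<2$. Define
$$
W=(I-\beta H/2)^{-1},\qquad \tilde K=KW,\qquad\tilde H=HW,
$$
and let $\tilde\lambda_k=\lambda_k/(1-\beta\lambda_k/2)$. For $B=1$ the tildes can be dropped.

**Definition 3.1 (Transfer matrix).** For $\lambda\ge0$, let
$$
(M_\lambda)_{ij}=\frac{\eta}{Bn}\int_0^\infty e^{-2\lambda s}\big[(\tilde Ke^{-s\tilde H})_{ij}\big]^2\,ds .
$$

This matrix is symmetric and entrywise nonnegative. The parameter $\lambda$ discounts directions flatter than $\lambda$. The row sums are
$$
\rho_i=\frac{\eta}{2B}\big(\tilde K\tilde H(\tilde H+\lambda)^{-1}\big)_{ii}. \tag{3}
$$
For $B=1$ and $\lambda=0$, they are simply $\rho_i=\eta\|a_i\|^2/2$. We also define the slowly relaxing part of the residual,
$$
s_j=2\lambda\int_0^\infty e^{-2\lambda s}\big\langle e^{-s\tilde H}e_je_j^\top e^{-s\tilde H}\big\rangle\,ds\ \ge0,
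$$
which vanishes when $\lambda=0$.

Fix $\epsilon,p\in(0,1/4]$. Let $R\ge2$ be an upper bound for
$$
\kappa\eta,\qquad\sup_t\kappa\eta_t,\qquad(1-\beta\lambda_1/2)^{-1},\qquad\kappa/(\lambda+\lambda_n).
$$
For a sufficiently large absolute constant $C$, we call a run **long** if
$$
\zeta\le\epsilon R^{-C}\qquad\text{and}\qquad S\ge R^C\epsilon^{-2}\log(n/p).
$$

**Theorem 3.2 (Balance law).** Under Assumption 2.1, with probability at least $1-p$, every long run has the following properties.

(a) If $\eta_t\le\eta$ throughout, then $q\le s+M_\lambda q+\epsilon(\mathbf 1+q)$.

(b) If $\eta_t\ge\eta$ throughout and the run is a plateau, then $q\ge s+M_\lambda q-\epsilon(\mathbf 1+q)$.

Hence $q\approx s+M_\lambda q$ on a long plateau with a constant rate. Later statements about long runs refer to this event. All proofs are in the appendices.

Now take $\lambda=0$. There is a unique rate $\eta_c$ at which $\|M_0\|=1$. Call $K$ *connected* if the graph with edges $\{K_{ij}\ne0\}$ is connected. In that case, at $\eta=\eta_c$ there is a unique $q^*>0$ with
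$$
M_0q^*=q^*,\qquad\frac1n\sum_jq_j^*=1 .
$$
These facts are verified in Appendix A.2.

The next theorem does not assume a plateau. It creates one with a cyclical schedule that raises the rate whenever the loss falls below its initial value:
$$
\eta_t=\eta\ \text{ if }\mathcal L(\theta_t)\ge\mathcal L(\theta_0),\qquad\eta_t=2B/\lambda_{\min}(K)\ \text{ otherwise}. \tag{4}
$$

**Theorem 3.3 (Noise geometry at the edge of stability).** Let $\mathcal L(\theta^*)=0$ and $a_i=\nabla f_i(\theta^*)$, and suppose $K$ is positive definite and connected. Run (4) from a point $\theta_0$ with positive loss. Let $\theta_0\to\theta^*$, then $T\to\infty$, then $\eta\uparrow\eta_c$. In this iterated limit,
$$
\frac{\sum_{t<T}\eta_t\Sigma(\theta_t)}{\sum_{t<T}2\eta_t\mathcal L(\theta_t)}\longrightarrow\Sigma_{q^*}\quad\text{in probability}.
$$
Moreover, $\Sigma_{q^*}=G$ if and only if the diagonal entries of $\tilde K$ at $\eta_c$ are all equal.

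For $B=1$, deviations from (1) have a definite sign. We have $\frac1n\sum_i\rho_iq_i^*=1\ge\frac1n\sum_i\rho_i$, where the inequality is Rayleigh's principle. Therefore
$$
\operatorname{tr}\Sigma_{q^*}=2/\eta_c\ge\operatorname{tr}G,
$$
with equality only when $q^*=\mathbf 1$. The ratios $\Sigma_{q^*}[u_k]/\lambda_k$ average to one. Whenever (1) fails, they are thus positively correlated with $\lambda_k$, which is the direction of the deviation reported in [7].

## 4 Directional alignment

### 4.1 General models

We first give constant-factor bounds that do not require equal gradient norms.

**Theorem 4.1 (Alignment up to constants).** Let $B=1$.

(a) Suppose $K_{ij}\ge c\kappa>0$ for all $i,j$, and take $\lambda=\kappa$. On every long plateau with $\eta_t\ge\eta$,
$$
\Sigma_q\succeq\frac{c^3\eta\kappa/6-\epsilon}{1+\epsilon}\,G.
$$

(b) Take $\lambda=0$, and suppose some $\gamma>0$ satisfies $\eta\gamma\,a_i^\top(G+\gamma)^{-1}a_i\le1$ for all $i$. On every long run with $\eta_t\le\eta$,
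$$
\Sigma_q\preceq(1+2\eta\kappa^2/\gamma)\,G.
$$

In (a), $R$ depends only on the normalized rates $\kappa\eta_t$. So the tolerance $\zeta$ is independent of all dimensions, and a plateau of length $O(\log n)$ suffices. The condition in (b) limits the part of each gradient that lies in directions flatter than $\gamma$.

For sharp constants, consider the graph Laplacian $\Delta=\operatorname{diag}(\rho)-M_\lambda$. Its *mixing time* is
$$
\tau=\inf\Big\{t:\ (e^{-t\Delta})_{ij}\ge\frac1{2n}\text{ for all }i,j\Big\}.
$$

**Theorem 4.2 (Decoupling approximation).** Let $B\ge1$, $\delta\ge0$ and $\tau<\infty$.

(a) If all $\rho_i\ge1-\delta$, then on every long plateau with $\eta_t\ge\eta$,
$$\Sigma_q\succeq\big(1-4(\delta+\epsilon)\tau\big)G.$$

(b) Let $\lambda=0$. If all $\rho_i\le1+\delta$ and $(\delta+\epsilon)\tau\le1/4$, then on every long run with $\eta_t\le\eta$,
$$\Sigma_q\preceq\big(1+8(\delta+\epsilon)\tau\big)G.$$

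(c) Let $\lambda=0$, and consider a long plateau with $\eta_t\equiv\eta$. Then
$$\|\rho-\mathbf 1\|_\infty\le\max_i\rho_i-\min_i\rho_i+2\epsilon.$$
If also $\|q-\mathbf 1\|_\infty\le\epsilon'\le1/2$, then $\|\rho-\mathbf 1\|_\infty\le4\epsilon'+5\epsilon$.

By (c), the rate need not be tuned on such a plateau: (a) and (b) apply with $\delta$ equal to the spread of the $\rho_i$ plus $2\epsilon$. Part (c) also shows that a small spread is necessary for (1).

Either one-sided bound already gives (1) in trace norm. If $\max_jq_j\le1+x$ or $\min_jq_j\ge1-x$, then on the range of $G$,
$$
\frac1n\big\|G^{-1/2}\Sigma_qG^{-1/2}-I\big\|_{\rm tr}=\frac1n\sum_j|q_j-1|\le2x. \tag{5}
$$

### 4.2 Deep neural networks

Let $\phi(z)=\log(1+e^z)$. Consider the network of depth $D$ and width $m$ given by
$$
h^1=\phi(W^1x),\qquad h^{l+1}=\phi(m^{-1/2}W^{l+1}h^l),\qquad f=m^{-1/2}w^\top h^D .
$$
All weights are trained, and they start as independent standard Gaussians. Let $a_i$ be the gradients at initialization. On unit inputs, the infinite-width tangent kernel has a constant diagonal, which we denote by $\kappa_D$.

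**Theorem 4.3 (Deep network).** There are constants $C_D,\delta_D>0$, depending only on $D$, with the following property. Take any distinct unit inputs with nonnegative pairwise inner products, any labels, $\delta\in[0,\delta_D]$ and $\epsilon\in(0,\delta_D]$. Run SGD with $B=1$ and $\eta_t\equiv2(1+\delta)/\kappa_D$, and set $\Lambda=2\kappa K^{-1}[r_0]$. For all large $T$, and then all large $m$, with probability at least $1-\epsilon$,
$$
\Sigma_q\preceq\big(1+C_D(\delta+\epsilon)\big)G,
$$
and so (5) holds with $x=C_D(\delta+\epsilon)$. If $\delta=0$, then also $\Sigma_q\succeq(1-C_D\epsilon)G$.

The sign condition can be met by appending a coordinate equal to $1$ to the unit inputs and normalizing. The required $T$ and $m$ depend on the data, but $C_D$ and $\delta_D$ do not. Here $\zeta\to0$ as $m\to\infty$, so (2) transfers the result to the true covariance.

### 4.3 Linear models

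**Theorem 4.4 (Linear model).** Let $B=1$, let the $a_i\sim\mathcal N(0,I_d)$ be independent, and let $n\le d/8$. With probability tending to one as $n\to\infty$:

(a) If $n\ge C_0\sqrt{d\log n}$ for a large absolute constant $C_0$, then $\|q^*-\mathbf 1\|_\infty\lesssim\sqrt{d\log n}/n$.

(b) In all cases, $\min_jq_j^*\lesssim n/\sqrt d$.

Thus, at the edge of stability, (1) holds in every direction when $n\gg\sqrt{d\log d}$. It fails by an unbounded factor when $n\ll\sqrt d$.

## 5 How SGD leaves sharp minima

Take $\lambda=0$. For $I\subset\{1,\dots,n\}$, let $\Pi_I=\sum_{k\in I}v_kv_k^\top$. The share of the loss carried by these eigen-directions is $\sigma(I)=\langle\Pi_I/n\rangle$.

**Theorem 5.1 (Escape of SGD).** Fix $I$, and assume the conditions of Theorem 4.2(b) with $\delta\le1$. With probability at least $1-p$, every long run with $\eta_t\le\eta$ satisfies
$$
\left|\sigma(I)-\frac{\sum_{k\in I}\tilde\lambda_k}{\sum_k\tilde\lambda_k}\right|\le\delta+2\epsilon+16(\delta+\epsilon)\tau .
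$$

Assuming alignment, Theorem 5.2 of [3] bounds the ratio of expected flat loss to expected sharp loss from below by a multiple of $\sum_{i>k}\lambda_i^2/\sum_{i\le k}\lambda_i^2$. Near the threshold, Theorem 5.1 gives a two-sided estimate on a single trajectory. For $B=1$ the weights are $\lambda_i$ rather than $\lambda_i^2$, so flat directions carry more of the loss than that bound suggests. This applies to the networks of Theorem 4.3.

We next vary the batch size, with no assumption on gradient norms or mixing. For $B\ge2$ and $\lambda_1>\lambda_2$, define
$$
b_i=\sum_{k\ge2}\frac{\langle a_i,u_k\rangle^2}{\lambda_1-\lambda_k},\qquad
B_c=\frac1n\sum_ib_i=\sum_{k\ge2}\frac{\lambda_k}{\lambda_1-\lambda_k},\qquad
h^2=\frac{\max_i\langle a_i,u_1\rangle^2}{(B-1)(\lambda_1-\lambda_2)} .
$$

**Theorem 5.2 (Critical batch size).** In the setting and limit of Theorem 3.3, with weights proportional to $\eta_t$, the share $\sigma(\{k\})$ converges in probability to
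$$
\sigma_k^*=\frac{\eta_c\,\Sigma_{q^*}[u_k]}{B(2-\beta_c\lambda_k)},\qquad\beta_c=\eta_c(1-1/B).
$$
If $B\ge2$ and $\lambda_1>\lambda_2$, then
$$
\Big(1-\frac{\max_ib_i}{B-1}\Big)_+\le\sigma_1^*\le\Big(1-\frac{\min_ib_i}{B-1}\Big)_++h .
$$
Suppose further that the $a_i$ are i.i.d. centered Gaussian vectors, with any covariance of rank at least $n$. If $(1-\lambda_2/\lambda_1)B_c/\log n\to\infty$ and $B\asymp B_c$, then, in probability,
$$
\sigma_1^*=(1-B_c/B)_++o(1).
$$

In this last case, the sharpest direction carries a vanishing share of the loss below $B_c$. Above $B_c$ it carries a positive share, which approaches the GD value $1$ as $B/B_c$ grows.

## 6 Concluding remark

Over-parameterization rules out alignment at every parameter, but SGD restores it on average by exchanging variance between examples. The transfer matrix determines both the accuracy of (1) and the correction when it fails.

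The results have three limits. They concern time averages over stretches with a nearly constant Jacobian. The upper bounds require runs whose length is polynomial in $\kappa/\lambda_n$, and Theorem 3.3 gives no rate of convergence. Finally, we construct plateaus only in Theorems 3.3 and 4.3, and do not show that a general network sustains one at a constant rate.

## References

1. T. Mori, L. Ziyin, K. Liu, M. Ueda. Power-law escape rate of SGD. ICML 2022.
2. M. Andriushchenko, A. Varre, L. Pillaud-Vivien, N. Flammarion. SGD with large step sizes learns sparse features. ICML 2023.
3. M. Wang, L. Wu. A theoretical analysis of noise geometry in stochastic gradient descent. arXiv:2310.00692.
4. L. Wu, M. Wang, W. Su. The alignment property of SGD noise and how it helps select flat minima: a stability analysis. NeurIPS 2022.
5. C. Paquette, E. Paquette, B. Adlam, J. Pennington. Homogenization of SGD in high-dimensions: exact dynamics and generalization properties. 2022.
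6. F. Kunstner, L. Balles, P. Hennig. Limitations of the empirical Fisher approximation for natural gradient descent. NeurIPS 2019.
7. Y. Zhang, N. Yang, Y. Tu. On the superlinear relationship between SGD noise covariance and loss landscape curvature. arXiv:2602.05600.
8. C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS 2021.
9. R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. COLT 2024.
10. A. Meterez, P. A. Nair, D. Morwani, C. Pehlevan, S. Kakade, A. Damian. A defense of the quadratic model. arXiv:2607.21716.
11. A. Andreyev, P. Beneventano. Edge of stochastic stability: revisiting the edge of stability for SGD. 2024.
12. L. Zhu, C. Liu, A. Radhakrishnan, M. Belkin. Catapults in SGD: spikes in the training loss and their impact on generalization through feature learning. ICML 2024.
13. S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. ICLR 2019.
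14. S. Steinerberger. Surrounding the solution of a linear system of equations from all sides. Quart. Appl. Math., 2021.
15. A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS 2021.
16. T. Berlin, M. Kac. The spherical model of a ferromagnet. Phys. Rev., 1952.
17. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.
18. G. Yang. Tensor programs II: neural tangent kernel for any architecture. 2020.
19. S. Du, J. D. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML 2019.
20. C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS 2020.
21. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendix

## A Proofs of Section 3

### A.1 Proof of Theorem 3.2

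Let $X\succeq0$ satisfy $X[r]\le\|r\|_\infty^2$ for all $r$. Define
$$
P=\int_0^\infty e^{-2\lambda s}e^{-s\tilde H}Xe^{-s\tilde H}\,ds,\qquad Q=WPW,\qquad m_i=\frac\eta{Bn}(KQK)_{ii}.
$$

**Lemma A.1.** With probability at least $1-p/(n+2)$, on every long run the quantity
$$
\langle X\rangle-2\lambda\langle P\rangle-\sum_im_iq_i
$$
is at most $\epsilon(1+\langle X\rangle)$ in case (a) of Theorem 3.2, and at least $-\epsilon(1+\langle X\rangle)$ in case (b).

For $X=e_je_j^\top$ we have $m_i=(M_\lambda)_{ji}$ and $2\lambda\langle P\rangle=s_j$. The theorem follows by a union bound over $j$.

*Proof.* Rescale the parameters so that $\kappa=1$. Below, $c$ denotes absolute constants that may change from line to line, and $C$ is chosen large compared with all of them. Write $|r|=\|r\|/\sqrt n$, so that $|r_t|^2=2\mathcal L(\theta_t)$.

**Step I: The size of $Q$.** We claim that
$$
Q[r]\le R^c\big(X[r]+|r|^2\big)\le2R^c\|r\|_\infty^2. \tag{6}
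$$
Note that $Q[r]=\int_0^\infty e^{-2\lambda s}X[e^{-s\tilde H}Wr]\,ds$, and that either $\lambda\ge1/(2R)$ or $\lambda_n\ge1/(2R)$.

In the first case, write $e^{-s\tilde H}W=I+H\psi_s(H)$. With $w=(1-\beta x/2)^{-1}$, on the spectrum of $H$ we have
$$
|\psi_s(x)|=\frac{|we^{-sxw}-1|}{x}\le\frac{\beta w}2+sw\le R^2(1+s).
$$
Lemma D.1 gives $\|H\psi_s(H)r\|_\infty\le R^2(1+s)|r|$. Hence
$$
X[e^{-s\tilde H}Wr]\le2X[r]+2R^4(1+s)^2|r|^2,
$$
and integration proves (6).

In the second case, $n\lambda_n\le\operatorname{tr}H\le1$ gives $n\le2R$. Then $X[e^{-s\tilde H}Wr]\le nR^2e^{-2s\lambda_n}|r|^2$, and (6) follows again.

**Step II: The drift of one step.** Let
$$
D_t=\frac1B\sum_be_{i_{t,b}}e_{i_{t,b}}^\top,\qquad r_t^+=(I-\eta_tKD_t)r_t,\qquad z_t=\frac1B\sum_b|r_{t,i_{t,b}}|.
$$
Write $\mathbb E_t$ for expectation given the past. Then $z_t\le\|r_t\|_\infty$, $\mathbb E_tz_t^2\le|r_t|^2$ and $\|r_t^+-r_t\|_\infty\le\eta_tz_t$. Also
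$$
\mathbb E_tD_t=\frac In,\qquad\mathbb E_t[D_trr^\top D_t]=\Big(1-\frac1B\Big)\frac{rr^\top}{n^2}+\frac{\operatorname{diag}(r_i^2)}{Bn}.
$$
Since $W=I+\beta\tilde H/2$, we have
$$
HQ+QH-\beta HQH=\tilde HP+P\tilde H=X-2\lambda P.
$$
Together these identities give
$$
\mathbb E_tQ[r_t^+]-Q[r_t]=\eta_t\Big(-X[r_t]+2\lambda P[r_t]+\sum_im_ir_{t,i}^2+(\eta_t-\eta)Z_t\Big), \tag{7}
$$
where $Z_t=\mathbb E_tQ[KD_tr_t]\ge0$.

**Step III: The nonlinear error.** Suppose $\theta_t,\theta_{t+1}\in U$. On the segment between them, $\langle\nabla f_j(\theta),\nabla f_i(\theta_t)\rangle$ differs from $K_{ji}$ by at most $3\zeta$. Therefore
$$
\|r_{t+1}-r_t^+\|_\infty\le3\zeta\eta_tz_t. \tag{8}
$$
For $t$ before the first exit from $U$, set $\hat r_{t+1}=r_{t+1}$ if $\theta_{t+1}\in U$, and $\hat r_{t+1}=r_t^+$ otherwise. Put
$$
\omega_t=\mu_t/\eta_t,\qquad Y_t=\omega_t\big(Q[\hat r_{t+1}]-Q[r_t]\big).
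$$
From the exit time onward, put $Y_t=0$. The weights $\omega_t$ are nonincreasing, and $\omega_t\|r_t\|_\infty^2\le1$.

As $Q[\cdot]^{1/2}$ is a seminorm, (6) and (8) give
$$
\big|Q[\hat r_{t+1}]-Q[r_t^+]\big|\le\zeta R^c\eta_tz_t\big(X[r_t]^{1/2}+|r_t|+z_t\big).
$$
So $\mathbb E_tY_t$ differs from $\omega_t$ times (7) by at most $\zeta R^c\mu_t(X[r_t]+|r_t|^2)$. Over a run, these errors sum to at most $\zeta R^cS(1+\langle X\rangle)$.

**Step IV: Concentration.** The same seminorm estimate gives $|Y_t|\le R^c\mu_tz_t\|r_t\|_\infty$. Consequently,
$$
|Y_t|\le R^c,\qquad\mathbb E_tY_t^2\le R^c\mu_t|r_t|^2.
$$
Apply Lemma D.2 with $\alpha=\epsilon/(4R^c)$. With probability at least $1-p/(n+2)$, every run satisfies
$$
\Big|\sum_{t<T}(Y_t-\mathbb E_tY_t)\Big|\le\frac{\epsilon S}4+\frac{4R^c}\epsilon\log\frac{2(n+2)}p .
$$
On a long run, the right side is at most $\epsilon S/2$.

**Step V: Summation.** In case (a), monotonicity of $\omega_t$ gives
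$$
\sum_{t<T}Y_t\ge\sum_{t<T}\big(\omega_{t+1}Q[r_{t+1}]-\omega_tQ[r_t]\big)\ge-\omega_0Q[r_0]\ge-R^c,
$$
and the last term of (7) is nonpositive. In case (b), $\omega_t$ is constant, so $\sum_{t<T}Y_t\le\omega_0Q[r_T]\le R^c$, and the last term of (7) is nonnegative.

In each case, multiply (7) by $\omega_t$, sum over $t$, apply Steps III and IV, and divide by $S$. The total error is at most
$$
\epsilon/2+R^c/S+\zeta R^c(1+\langle X\rangle)\le\epsilon(1+\langle X\rangle).\qquad\square
$$

### A.2 Proof of Theorem 3.3

Throughout this proof, $\lambda=0$.

**Step I: The threshold.** For $x\in\mathbb R^n$,
$$
M_0[x]=\frac{\eta n}B\sum_{k,l}\frac{\tilde\lambda_k\tilde\lambda_l}{\tilde\lambda_k+\tilde\lambda_l}\big(v_k^\top\operatorname{diag}(x)v_l\big)^2 .
$$
So $\|M_0\|$ is continuous and strictly increasing in $\eta$, and it tends to $0$ with $\eta$. It is at least $\frac1n\sum_i\rho_i=\frac\eta{2B}\sum_k\tilde\lambda_k$, which diverges at the upper end of the range of $\eta$. Thus $\eta_c$ exists and is unique. The same lower bound gives $\eta_c\le2B/\lambda_{\min}(K)$.

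If $(M_0)_{ij}=0$, linear independence of distinct exponentials shows that every spectral projector of $K$ has zero $(i,j)$ entry. Then $K_{ij}=0$. Hence $M_0$ is irreducible, and the Perron–Frobenius theorem gives $q^*$. We have $q^*=\mathbf 1$ exactly when the row sums (3) are equal. This proves the last assertion of the theorem.

Now fix $\eta<\eta_c$, close enough to $\eta_c$ that $I-\eta KD$ is invertible for each of the finitely many batch matrices $D$. Put $\ell=\|r_0\|$. Constants below may depend on the model and on $\eta$, but not on $T$ or $\ell$.

For fixed $T$, the residual grows by at most a constant factor per step. The first $T$ iterates therefore lie in a ball $U$ that shrinks to $\theta^*$ as $\theta_0\to\theta^*$. In particular $\zeta\to0$, and (8) gives $r_{t+1}=r_t^++O(\zeta)\|r_t\|$.

**Step II: The loss stays away from zero.** For $\eta_t=2B/\lambda_{\min}(K)$, the inequality $D_t^2\succeq D_t/B$ gives
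$$
K^{-1}[r_t^+]-K^{-1}[r_t]=-2\eta_tD_t[r_t]+\eta_t^2K[D_tr_t]\ge0. \tag{9}
$$
Steps with rate $\eta$ start from $\|r_t\|\ge\ell$ and, by invertibility, shrink the norm by at most a constant factor. Hence $\|r_t\|\ge c_1\ell$ for all $t\le T$, once $\zeta$ is small in terms of $T$.

**Step III: The run is a long plateau.** Let $Q_j$ be the matrix $Q$ for $X=e_je_j^\top$. Put
$$
x=(I-M_0)^{-1}\mathbf 1\ge\mathbf 1,\qquad V=\sum_jx_jQ_j\succ0 .
$$
At a step with rate $\eta$, identity (7) gives
$$
\mathbb E_tV[r_t^+]=V[r_t]-\eta\|r_t\|^2\le(1-c_2)V[r_t].
$$
The ratio $V[r_{t+1}]/V[r_t]$ is bounded. So for some $\nu>1$ and all small $\zeta$,
$$
\mathbb E_tV[r_{t+1}]^\nu\le(1-c_2/2)V[r_t]^\nu .
$$
At every other step, $V[r_{t+1}]=O(\ell^2)$. It follows that $\mathbb E\|r_t\|^{2\nu}=O(\ell^{2\nu})$ uniformly in $t\le T$.

Choose $b\in(1/\nu,1)$ and $\Lambda=\ell^2T^b$. By Markov's inequality and a union bound, the run is a plateau with probability $1-O(T^{1-b\nu})$. On that event, Step II gives $S\ge c_3T^{1-b}$, and the weights $\mu_t$ are proportional to $\eta_t$.

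**Step IV: The limit.** For every $\epsilon>0$, Theorem 3.2(b) now gives $q\ge M_0q-\epsilon(\mathbf 1+q)$ with probability tending to one in the first two limits. The vector $q$ lies in a compact simplex. As $\epsilon\to0$ and $\eta\uparrow\eta_c$, every limit point of such vectors satisfies $q\ge M_0q$ at $\eta_c$.

By symmetry, $\langle q^*,q-M_0q\rangle=0$. Since $q^*>0$, this forces $q=M_0q$, and so $q=q^*$. Inequality (2) completes the proof. $\square$

## B Proofs of Section 4

**Lemma B.1.** Let $B=1$, $\lambda\le\kappa$ and $K_{ij}\ge c\kappa>0$ for all $i,j$. Then $(M_\lambda)_{ij}\ge c^3\eta\kappa/(6n)$ for all $i,j$, and $\tau\le5/(c^3\eta\kappa)$.

*Proof.* The function $F(s)=e^{-\lambda s}(Ke^{-sH})_{ij}$ has $F(0)\ge c\kappa$. By Lemma D.1, $|F'|\le\kappa(\lambda+\lambda_1)\le2\kappa^2$. Hence
$$
\int_0^\infty F^2\ge\int_0^\infty(c\kappa-2\kappa^2s)_+^2\,ds=c^3\kappa/6 .
$$
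Put $a=c^3\eta\kappa/6$ and $E=\mathbf 1\mathbf 1^\top/n$. Then $\Delta=\Delta'+a(I-E)$ for another graph Laplacian $\Delta'$. Therefore $e^{-t\Delta}=e^{-at}e^{-t\Delta'}+(1-e^{-at})E$, which gives $\tau\le(\log2)/a$. $\square$

**Lemma B.2.** Let $q\ge0$ have mean one, and let $\alpha\ge0$.

- If $\Delta q\ge-\alpha(\mathbf 1+q)$, then $\min_jq_j\ge1-4\alpha\tau$.
- If $\Delta q\le\alpha(\mathbf 1+q)$ and $\alpha\tau\le1/4$, then $\max_jq_j\le1+8\alpha\tau$.

*Proof.* Let $y=\mathbf 1+q$. It has mean $2$, and $\Delta y=\Delta q$. The matrix $e^{-\tau\Delta}$ is stochastic with entries at least $1/(2n)$. So every entry of $e^{-\tau\Delta}y$ lies between $1+\frac12\min y$ and $1+\frac12\max y$.

In the first case, $e^{-t(\Delta+\alpha)}y$ is entrywise nonincreasing in $t$, so $e^{-\tau\Delta}y\le e^{\alpha\tau}y$. Evaluating at a minimizing coordinate gives
$$
\min y\ge\frac2{2e^{\alpha\tau}-1}\ge2-4\alpha\tau,
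$$
where the last step is by convexity. In the second case, $e^{-\tau\Delta}y\ge e^{-\alpha\tau}y$ in the same way. Hence
$$
\max y\le\frac2{2e^{-\alpha\tau}-1}\le\frac2{1-2\alpha\tau}\le2+8\alpha\tau.\qquad\square
$$

### B.1 Proof of Theorem 4.1

For (a), Theorem 3.2(b) and Lemma B.1 give $(1+\epsilon)q_j+\epsilon\ge(M_\kappa q)_j\ge c^3\eta\kappa/6$.

For (b), split $M_0=M_\gamma+(M_0-M_\gamma)$. Both parts are entrywise nonnegative. By Lemma D.1, the entries of $M_\gamma$ are at most $\eta\kappa^2/(2\gamma n)$. By (3), the row sums of $M_0-M_\gamma$ are $\frac{\eta\gamma}2a_i^\top(G+\gamma)^{-1}a_i\le\frac12$. Theorem 3.2(a) at a maximizing coordinate gives
$$
\big(\tfrac12-\epsilon\big)\max_jq_j\le\frac{\eta\kappa^2}{2\gamma}+\epsilon .
$$
The claim follows because $\epsilon\le1/4$. $\square$

### B.2 Proof of Theorem 4.2

Under (a), Theorem 3.2(b) and $s\ge0$ imply $\Delta q\ge-(\delta+\epsilon)(\mathbf 1+q)$. Under (b), Theorem 3.2(a) and $s=0$ imply $\Delta q\le(\delta+\epsilon)(\mathbf 1+q)$. Lemma B.2 proves both parts.

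Under (c), both halves of Theorem 3.2 apply, so $|q_j-(M_0q)_j|\le\epsilon(1+q_j)$. Averaging over $j$ gives $|1-\frac1n\sum_i\rho_iq_i|\le2\epsilon$. The sum is a convex combination of the $\rho_i$, which proves the first claim.

For the second claim, $|(M_0q)_j-\rho_j|\le\epsilon'\rho_j$. Hence
$$
|\rho_j-1|\le2\epsilon'+\tfrac52\epsilon+\epsilon'|\rho_j-1| ,
$$
and $\epsilon'\le1/2$ gives the result. $\square$

### B.3 Proof of Theorem 4.3

We use the following known facts, for fixed data and $m\to\infty$.

1. The initial outputs are bounded in probability, and $K\to K_\infty$ in probability [17, 18]. Here $K_\infty=\Theta^{D+1}$, where $\Theta^1=\Gamma^1=\langle x,x'\rangle$ and
$$
\Gamma^{l+1}=\mathbb E\,\phi(u)\phi(u'),\qquad\Theta^{l+1}=\Gamma^{l+1}+\Theta^l\,\mathbb E\,\phi'(u)\phi'(u'),
$$
with $(u,u')$ centered Gaussian with covariance given by $\Gamma^l$.
2. For pairwise nonparallel inputs and an analytic nonpolynomial activation, $K_\infty\succ0$ [19].
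3. On any ball of fixed radius about the initialization, $\sup\|\nabla^2f_i\|\to0$ in probability [20].

All terms in the recursion are nonnegative. Jensen's inequality gives $\Gamma^{D+1}\ge\exp(2\mathbb E\log\phi(u))>0$, and the variance of $u$ depends only on $D$. So with probability tending to one, $K_{ij}\ge c_D\kappa$ for a constant $c_D>0$. Lemma B.1 then bounds $\tau$ by a constant $\tau_D$. Also, with $\lambda=0$, each $\rho_i\to1+\delta$.

Condition on the initialization and fix $T$. By facts 1 and 3, with probability arbitrarily close to one the first $T$ iterates stay in a ball of bounded radius, on which $\zeta\to0$. For $B=1$, the identity in (9) reads
$$
K^{-1}[r_t^+]-K^{-1}[r_t]=\eta(\eta K_{ii}-2)r_{t,i}^2,\qquad i=i_{t,1}.
$$
Together with (8), this gives $K^{-1}[r_{t+1}]\ge(1-o(1))K^{-1}[r_t]$. If $\delta=0$, then also $K^{-1}[r_{t+1}]\le(1+o(1))K^{-1}[r_t]$.

We have $\|r\|_\infty^2\le\kappa K^{-1}[r]$ and $2\mathcal L\ge\lambda_nK^{-1}[r]$. Thus $S\ge c'T$ for large $m$, where $c'>0$ depends only on $K_\infty$. When $\delta=0$, the run is also a plateau. Since $R$ is bounded in terms of $K_\infty$, the run is long for large $T$ and then large $m$.

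Apply Theorem 4.2 with $p=\epsilon/2$ and with $\delta+\epsilon$ in place of $\delta$. The result follows with $C_D=16\tau_D$ and $\delta_D=\min\{1/4,1/(12\tau_D)\}$. $\square$

### B.4 Proof of Theorem 4.4

Let $A=K/d$, $\eta=\eta_c$ and $M=M_0$. Standard bounds for Gaussian singular values and chi-squared variables [21] show that, with probability tending to one, for all $i$,
$$
\operatorname{spec}A\subset[\tfrac14,4],\qquad|A_{ii}-1|\lesssim\sqrt{\frac{\log n}d},\qquad\sum_{j\ne i}A_{ij}^2\asymp\frac nd .
$$
The Perron eigenvalue $1$ lies between the smallest and largest row sums $\rho_i=\eta dA_{ii}/2$. Hence $\eta d\asymp1$ and $\|\rho-\mathbf 1\|_\infty\lesssim\sqrt{\log n/d}$. A change of variables gives
$$
M_{ij}=\eta d\int_0^\infty\big[(Ae^{-uA})_{ij}\big]^2du .
$$

**Step I: Off-diagonal entries.** For any function $\psi$, the sum $\sum_{j\ne i}\psi(A)_{ij}^2$ is the variance of $\psi$ under the spectral measure of $A$ at $e_i$. The function $xe^{-ux}$ has Lipschitz constant at most $(1+4u)e^{-u/4}$ on $[\frac14,4]$. Therefore
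$$
o:=\max_i\sum_{j\ne i}M_{ij}\lesssim n/d .
$$

Cauchy–Schwarz against $e^{-u}$ gives $M_{ij}\ge2\eta d\,\psi(A)_{ij}^2$ for $\psi(x)=x/(1+x)$. Since $\psi'\ge1/25$ on $[\frac14,4]$, the off-diagonal part of row $i$ of $\psi(A)$ has squared norm $\gtrsim n/d$.

The law of $A$ is invariant under rotations fixing $e_i$, so the direction of this vector is uniform on the sphere. Write the direction as a normalized Gaussian vector. With probability $1-e^{-\Omega(n)}$, at least $2n/3$ of its coordinates have size $\gtrsim n^{-1/2}$. By a union bound, every row of $M$ has at least $2n/3$ off-diagonal entries $\gtrsim1/d$.

**Step II: Proof of (a).** Let $O$ be the off-diagonal part of $M$. Any two rows share at least $n/3$ such entries, so $(O^2)_{ij}\gtrsim n/d^2$. At $t=d/n$,
$$
(e^{-t\Delta})_{ij}\ge e^{-to}\,t^2(O^2)_{ij}/2\ge c/n
$$
for an absolute constant $c>0$. The $k$-th power of this doubly stochastic matrix has entries at least $(1-(1-c)^k)/n$. Thus $\tau\lesssim d/n$. Since $(\Delta q^*)_j=(\rho_j-1)q_j^*$, Lemma B.2 proves (a).

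**Step III: Proof of (b).** Summing the equation $Mq^*=q^*$ gives $\sum_j(1-M_{jj})q_j^*\le no$. Also $1\ge\max_iM_{ii}\ge\max_i\rho_i-o$ and $M_{jj}\le\rho_j$. Hence
$$
\frac1n\sum_j\big(\max_i\rho_i-\rho_j\big)q_j^*\le2o .
$$
The $K_{ii}$ are independent $\chi^2_d$ variables. With probability tending to one, their maximum exceeds $d+\sqrt d$ and their mean is below $d+\sqrt d/2$. The left side is then $\gtrsim d^{-1/2}\min_jq_j^*$, which proves (b). $\square$

## C Proofs of Section 5

The matrix $X=\Pi_I/n$ satisfies the condition of Lemma A.1. With $\lambda=0$, it has $KQK=\tilde K\Pi_I/2$, and hence
$$
\sum_im_iq_i=\sum_{k\in I}\frac{\eta\,\Sigma_q[u_k]}{B(2-\beta\lambda_k)}. \tag{10}
$$

### C.1 Proof of Theorem 5.1

Apply Lemma A.1 to the $n$ coordinate matrices and to $\Pi_I/n$ and $\Pi_{I^c}/n$. Let $A_2=1+8(\delta+\epsilon)\tau$. Theorem 4.2(b) gives $\Sigma_q[u_k]\le A_2\lambda_k$. Moreover, $\frac\eta{2B}\sum_k\tilde\lambda_k=\frac1n\sum_i\rho_i\le1+\delta$. By (10),
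$$
\sigma(I)\le A_2(1+\delta)\frac{\sum_{k\in I}\tilde\lambda_k}{\sum_k\tilde\lambda_k}+2\epsilon .
$$
The same bound holds for $I^c$, and $\sigma(I)+\sigma(I^c)=1$. The error is therefore at most $A_2(1+\delta)-1+2\epsilon$, which gives the claim. $\square$

### C.2 Proof of Theorem 5.2

**Step I: The limiting shares.** Appendix A.2 shows that the run is a long plateau with $\eta_t\ge\eta$, and that $q\to q^*$. By Lemma A.1 and (10), $\sigma(\{k\})\ge\sigma_k^*-o(1)$ in probability for every $k$. The shares sum to one, and
$$
\sum_k\sigma_k^*=\frac1n\sum_i\rho_iq_i^*=\frac1n\mathbf 1^\top M_0q^*=1 .
$$
So each share converges to $\sigma_k^*$.

**Step II: The top share.** Put $z=2/\beta_c>\lambda_1$. Since $\eta_c/B=\beta_c/(B-1)$,
$$
\sigma_k^*=\frac1{(B-1)n}\sum_iq_i^*\frac{\langle a_i,u_k\rangle^2}{z-\lambda_k}.
$$
Summing over $k\ge2$ gives $1-\sigma_1^*\le\max_ib_i/(B-1)$, which is the lower bound.

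The formula for $k=1$ gives $(z-\lambda_1)/(\lambda_1-\lambda_2)\le h^2/\sigma_1^*$. Thus $z-\lambda_k\le(1+h^2/\sigma_1^*)(\lambda_1-\lambda_k)$ for $k\ge2$, and
$$
\frac{\min_ib_i}{B-1}\le(1-\sigma_1^*)\Big(1+\frac{h^2}{\sigma_1^*}\Big).
$$
If $\sigma_1^*\ge h$, the right side is at most $1-\sigma_1^*+h$, which gives the upper bound. If $\sigma_1^*<h$, the upper bound is immediate.

**Step III: Gaussian gradients.** Almost surely, $K$ is positive definite and connected. Its law is invariant under orthogonal conjugation. Given the eigenvalues, we may therefore take the eigenvector matrix to be Haar distributed. Each row of that matrix has the law of $g/\|g\|$ with $g\sim\mathcal N(0,I_n)$.

Put $\gamma=1-\lambda_2/\lambda_1$ and $c_k=\lambda_k/(\lambda_1-\lambda_k)\le1/\gamma$. Then $b_i$ has the law of $n\|g\|^{-2}\sum_{k\ge2}c_kg_k^2$. We have $\sum_kc_k=B_c$, $\sum_kc_k^2\le B_c/\gamma$ and $n\ge\gamma B_c$. Bernstein's inequality [21] and a union bound give, with probability tending to one,
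$$
\max_i\Big|\frac{b_i}{B_c}-1\Big|\lesssim\sqrt{\frac{\log n}{\gamma B_c}},\qquad h^2=\frac{n\|v_1\|_\infty^2}{\gamma(B-1)}\lesssim\frac{\log n}{\gamma(B-1)} .
$$
Both quantities tend to zero, and $B\to\infty$. Step II completes the proof. $\square$

## D Useful inequalities

**Lemma D.1.** For any function $\psi$, we have $|(K\psi(H))_{ij}|\le\kappa\max_k|\psi(\lambda_k)|$.

*Proof.* The entry equals $\langle K^{1/2}e_i,\psi(H)K^{1/2}e_j\rangle$, and $\|K^{1/2}e_i\|^2\le\kappa$. $\square$

**Lemma D.2 (Freedman-type inequality).** Let $\xi_t$ be martingale differences with $\alpha|\xi_t|\le1$, where $\alpha>0$. With probability at least $1-2e^{-u}$, simultaneously for all $T$,
$$
\Big|\sum_{t<T}\xi_t\Big|\le\alpha\sum_{t<T}\mathbb E_t\xi_t^2+\frac u\alpha .
$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the processes $\exp\big(\pm\alpha\sum\xi_t-\alpha^2\sum\mathbb E_t\xi_t^2\big)$ are nonnegative supermartingales starting at one. Apply Ville's maximal inequality to each. $\square$
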